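# When Do Other Sectors Help? Minimax Rates for the Sharpe Ratio in Multi-sector Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task portfolio methods borrow information from sectors whose latent factors span nearly the same space. We determine when this improves the rate for estimating the population Sharpe ratio of a sector's minimum variance portfolio. Returns are i.i.d. Gaussian with pervasive factors and no pricing errors. Idiosyncratic errors are sparsely correlated within sectors and independent across them. The sector size $p$ and the effective sparsity grow polynomially with the sample size $T$, within stated ranges. We prove that the minimax relative error is at least of order

$$\min\left\{\kappa\,(T\log p)^{-(1-q)/2},\ \sqrt{(1+p\tau^2)/T}\right\},$$

where $(\kappa,q)$ are the sparsity parameters and $\tau$ combines the sizes of the other sectors with the distances between factor spaces. An estimator that does not know these distances attains the bound up to a second-order term. That term is negligible for a single sector, and for every $\tau$ if $\kappa(\log p/T)^{(1-q)/2}\le T^{-1/4}$. A second sector can thus improve the rate by a power of $T$, even if it is much smaller than the first. The gain disappears if errors may be sparsely correlated across sectors and the total number of assets is $O(p)$.

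**Keywords:** Multi-task learning, Minimax lower bound, Minimum variance portfolio, Sharpe ratio, Factor model

## 1 Introduction

A fund that invests in one sector can usually observe returns in many others. The risk and the Sharpe ratio of its minimum variance portfolio (MVP) depend only on the return distribution of its own sector. The other sectors can therefore contribute only by revealing something about the latent factors.

Fan, Wu and Yang (2025), henceforth FWY, exploit this by penalizing the distances between the projection matrices spanned by the sectors' factors. They bound the relative errors of the resulting risk and Sharpe ratio estimators. Their general bounds are no faster than the single-sector ones. Their bounds under complete homogeneity improve a term that is already negligible when $p\ge T$. They leave open a unified theory that depends on relatedness. This leads to our question: *how related, and how large, must another sector be before it improves the best possible rate for these portfolio quantities?*

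We answer it in a Gaussian version of their model, under Assumptions 1–4 below, which include independence of errors across sectors. We make four contributions.

1. We prove a lower bound for the Sharpe ratio that covers every degree of relatedness.
2. We construct an estimator that adapts to relatedness and attains the bound up to a second-order term. Together, the two bounds give a necessary and sufficient condition for other sectors to improve the rate. For a single sector they match, including the logarithm.
3. We locate the source of the gain. It vanishes if the pooled error covariance is only known to be sparse and there are $O(p)$ assets in total. There is no such gain for portfolio risk when the second-order term is $O(T^{-1/2})$.
4. We give an example in which the thresholded plug-in construction used by FWY misses the gain, even when supplied with the true factors and loadings.

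The closest earlier work on auxiliary data is Li, Cheng, Fan and Wang (2018). They improve the bounds of Fan, Liao and Mincheva (2013) for a target covariance matrix when many more auxiliary variables share exactly the same factors. Minimax multi-task theory includes Duan and Wang (2023) and, for principal components, Liu and Weng (2026). In those papers the tasks have similar parameters. Here the loadings and error covariances of different sectors are unrelated, and only the realized factors are close.

Among studies of portfolio functionals, Ding, Li and Zheng (2021) and Caner, Medeiros and Vasconcelos (2023) give consistency results under factor structures. Fan, Weng and Zhou (2019) obtain minimax rates for the maximal Sharpe ratio when the optimal weights are sparse. Hong, Li and Pan (2026) estimate precision matrix quadratic forms consistently when the spectrum is bounded and $p=O(T)$. We know of no earlier minimax rate for the MVP Sharpe ratio under pervasive latent factors, with or without other sectors.

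Our tools have several sources. Separating a small dense shift from sparse effects resembles empirical null estimation. We take the use of characteristic functions from Jin and Cai (2007) and Kotekal and Gao (2024), and the rate in the latter also has a logarithm in the denominator. Moment matching follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Using some indicators of a factor as instruments for others goes back at least to Madansky (1964). Our multi-sector statistic is a contrast of the kind studied by Hausman (1978).

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

We write $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the spectral norm, the Frobenius norm and the largest absolute row sum. We set $0^0=0$. Total variation distance is denoted TV. The positive constants $c$ and $C$ do not depend on $T$ and may change from line to line.

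## 2 Multi-sector Factor Model

### 2.1 MVP Preliminaries

Sector $m$ has $p_m$ assets, with excess returns

$$r_t^{(m)}=B^{(m)}F_t^{(m)}+e_t^{(m)},\qquad t\le T,\quad m\le M.$$

Only the returns are observed. The factors $F_t^{(m)}\in\mathbb R^K$ have mean $\nu^{(m)}$ and covariance $I_K$. The errors have mean zero and covariance $\Sigma^{(m)}=(\sigma^{(m)}_{ij})$.

Sector 1 is the target, and we drop its index. With $\mu=B\nu$ and $\Omega=(BB^\top+\Sigma)^{-1}$, the variance and Sharpe ratio of its MVP are

$$R_{\min}=\frac1{1_p^\top\Omega1_p},\qquad SR=\frac{1_p^\top\Omega\mu}{\sqrt{1_p^\top\Omega1_p}}.$$

Put $a=1_p/\sqrt p$ and $U=B/\sqrt p$. For an invertible $K\times K$ matrix $Q$, define

$$L=UQ^{-1},\qquad W=[a,L],\qquad \Gamma=(W^\top\Sigma^{-1}W)^{-1}=\begin{pmatrix}\rho&\chi^\top\\ \chi&*\end{pmatrix}.\tag{2.1}$$

The first column of $H=\Sigma^{-1}W\Gamma$ is a multiple of the minimum variance zero-beta portfolio. The other columns are zero-cost portfolios that mimic the factors. Since $H^\top\Sigma H=\Gamma$, the vector $\chi$ is the idiosyncratic covariance between these two kinds of portfolio. Lemma 1 shows that the risk is governed by $\rho$, whereas the Sharpe ratio also requires $\chi$.

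### 2.2 Single-sector Estimation

Split the dates into three blocks of length $n+K+1$, where $n=\lfloor T/3\rfloor-K-1$.

**Block 1.** For each sector, let $Z_m$ contain the $K$ leading orthonormal eigenvectors of the sample covariance matrix. Put $Z=Z_1$ and $f_t=Z^\top r_t$.

**Block 2.** Regress $r_t$ on $(1,f_t)$. Let $\tilde L$ be the slope matrix and $\tilde S$ the residual covariance matrix, with divisor $n$. Put

$$\vartheta=C_\vartheta\sqrt{\log p/T},\qquad \mathcal J=\{(i,j):|\tilde S_{ij}|\le\vartheta\}.$$

Obtain $\tilde\Sigma$ from $\tilde S$ by setting the entries in $\mathcal J$ to zero, as in Bickel and Levina (2008). With $\tilde W=[a,\tilde L]$, define

$$V=[v_0,V_1]=\tilde\Sigma^{-1}\tilde W(\tilde W^\top\tilde\Sigma^{-1}\tilde W)^{-1},\qquad v_0\in\mathbb R^p.\tag{2.2}$$

**Block 3.** Multiply the $p\times(n+K+1)$ return matrix by an orthonormal basis of the orthogonal complement of the regressors $(1,f_t)$. Call the resulting columns $\hat e_1,\dots,\hat e_n$, and put $S=n^{-1}\sum_t\hat e_t\hat e_t^\top$.

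Let $k=\lceil1/\delta\rceil$, with $\delta$ as in Assumption 4. Let $c_1,\dots,c_k$ solve the Vandermonde system $\sum_lc_ll^{2j}=\mathbb 1\{j=0\}$ for $0\le j<k$. With $\omega=\sqrt{c_\omega n\log T}$, set

$$\hat\Delta_{ij}=\mathbb 1\{(i,j)\in\mathcal J\}\sum_{l=1}^k\frac{c_l}{l\omega}\operatorname{Im}\prod_{t=1}^n\left(1+\frac{\mathrm i\,l\omega\,\hat e_{it}\hat e_{jt}}n\right),$$

$$\hat\rho=v_0^\top Sv_0,\qquad \hat\chi_1=V_1^\top(S-\hat\Delta)v_0.$$

Regressing on $f_t$ distorts every error covariance by $O(1/p)$, and $\hat\Delta$ corrects this distortion. The constant $C_\vartheta$ is large and $c_\omega$ is small, depending only on the constants in the assumptions.

### 2.3 Multi-sector Estimation

On Block 3, put $x_t=v_0^\top r_t$ and $y_t=V_1^\top r_t$. For a sector $m\ge2$, put $g_t=Z_m^\top r_t^{(m)}/\sqrt{p_m}$. Writing $S_{yx}$ and similar symbols for centered sample covariances, define

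$$\hat\chi_m=S_{yx}-S_{yy}S_{gy}^{-1}S_{gx}.$$

This is $S_{yy}$ times the difference between the least squares and instrumental variable slopes of $x_t$ on $y_t$. Let $\hat\xi_m$ be the trace of the residual covariance matrix from regressing $y_t$ on $(1,g_t)$.

Let $\epsilon=\kappa(T\log p)^{-(1-q)/2}$, where $\kappa$ and $q$ are the sparsity parameters in Assumption 2. If $\min_{m\ge2}\hat\xi_m\le T\epsilon^2$, let $\hat m$ be a minimizer. Otherwise, or if $M=1$, let $\hat m=1$. With $\bar f$ the mean of $f_t$ on Block 3, the estimators are

$$\hat R_{\min}=\hat\rho/p,\qquad \widehat{SR}=-\hat\chi_{\hat m}^\top S_{ff}^{-1}\bar f\big/\sqrt{\hat\rho}.\tag{2.3}$$

They use $K$, $\kappa$ and $q$, but no information about relatedness.

## 3 Asymptotic Theory

**Assumption 1.** (a) The factors and errors of all sectors are jointly Gaussian and i.i.d. over time. The errors are independent of the factors, and $\|\nu^{(m)}\|\le C_0$. (b) The errors of different sectors are independent.

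**Assumption 2.** (a) Each $B^{(m)}$ has rows of norm at most $C_0$, and $\lambda_{\min}(B^{(m)\top}B^{(m)}/p_m)\ge1/C_0$. (b) Each error covariance matrix satisfies

$$\lambda_{\min}(\Sigma^{(m)})\ge1/C_0,\qquad \|\Sigma^{(m)}\|_1\le C_0,\qquad \max_i\sum_{j\ne i}|\sigma_{ij}^{(m)}|^q\le\kappa.$$

(c) In the target sector, $\lambda_{\min}([a,U]^\top[a,U])\ge1/C_0$ and $\sqrt p\,|SR|\ge1/C_0$.

**Assumption 3.** For given $\varphi_2,\dots,\varphi_M\in[0,1]$ and every $b\in\mathbb R^K$,

$$\min_{b'}E\big(b^\top F_t-b'^\top F_t^{(m)}\big)^2\le\varphi_m^2\,E(b^\top F_t)^2.$$

**Assumption 4.** The numbers $K$, $M$, $q\in[0,1)$, $\delta>0$ and $C_0$ are fixed, with $C_0$ sufficiently large in terms of $K$. As $T\to\infty$, we have $\min_mp_m\to\infty$ and $\kappa\ge1$. With $s=\kappa T^{q/2}$,

$$T^{1/2+\delta}\le p\le T^{1/\delta},\qquad T^\delta\le s\le\min\{p^{1/2},T^{1/2-\delta}\}.$$

Assumptions 1(a), 2(a) and 2(b) describe a Gaussian case of the FWY model, up to the normalization of the factors. Assumption 2(c) gives $R_{\min}\asymp1/p$, the leading case discussed by FWY, and makes relative error meaningful for $SR$.

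In Assumption 3, $\varphi_m$ bounds the sine of the largest principal angle between two factor spaces. This is the population version of FWY's projection distance $\|P^{(1)}-P^{(m)}\|$.

The number $s$ is the effective row sparsity. Assumption 4 permits both $p\ll T$ and $p\gg T$, and it permits bounded $\kappa$ when $q>0$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Assumption 4 is in force throughout. Define

$$\tau^2=\min\Big\{1,\ \min_{m\ge2}\big(\varphi_m^2+p_m^{-1}\big)\Big\},\qquad \psi=\min\Big\{\epsilon,\sqrt{\frac{1+p\tau^2}T}\Big\},\qquad \zeta=\kappa\Big(\frac{\log p}T\Big)^{\frac{1-q}2},$$

with $\tau=1$ if $M=1$. Here $\zeta=\epsilon(\log p)^{1-q}$ is the usual thresholding rate. All of FWY's risk and Sharpe ratio bounds are at least of this order. For large $T$,

$$T^{-1/2}\le\psi\le\epsilon\le T^{-\delta},\qquad \zeta^2=o(\epsilon),\qquad T\epsilon^2=o(p),\qquad p^{-1}=o(T^{-1/2}).\tag{3.1}$$

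**Lemma 1.** *Suppose that $\|\nu\|$, $\|Q\|$ and $\|Q^{-1}\|$ are bounded, and that the eigenvalues of $\Sigma$ and $W^\top W$ are bounded away from $0$ and $\infty$.*

*(a) We have $pR_{\min}=\rho+O(1/p)$ and $\sqrt p\,SR=-\chi^\top Q^{-\top}\nu/\sqrt\rho+O(1/p)$.*

*(b) Let $V$ be given by (2.2), where $\|\tilde W-W\|\le\eta_1$ and $\|\tilde\Sigma-\Sigma\|\le\eta_2$ for sufficiently small $\eta_1,\eta_2$. Then*

$$\|V\|\le C,\qquad\|W^\top V-I\|\le C\eta_1,\qquad\|V^\top\Sigma V-\Gamma\|\le C(\eta_1+\eta_2^2).$$

**Remark 1.** Identity (A.1) below gives $1_p^\top\Omega\mu=O(1)$. The Sharpe ratio theorems of FWY assume that $1_p^\top\Omega\mu\asymp p^{1-\phi}$ and $p^\phi\omega_T^{1-q}\kappa\to0$, where their rate $\omega_T$ is at least $p^{-1/2}$. The first condition then forces $\phi\ge1$, and the second forces $\phi<1/2$. So those theorems do not apply when the factor covariance is bounded away from singularity. The difficulty is that $SR\asymp p^{-1/2}$, which can be far below the sampling error of a mean return.

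### 3.1 Lower Bounds

The next lemma shows that any dense perturbation with entries of order $\epsilon/p$, with a small constant, can be imitated by a random sparse matrix.

**Lemma 2.** *Fix $C_1\ge1$ and $c'>0$. Let $p\le N\le C_1p$ and $c'T^{-1/2}\le\gamma\le c\epsilon$, where $c$ is small in terms of $C_1$ and $q$. There is a random symmetric $N\times N$ matrix $X$ and, for each symmetric $D$ with $\max|D_{ij}|\le C_1\gamma/p$, a random symmetric matrix $X_D$, such that the following hold uniformly in $D$.*

*(a) With probability $1-O(p^{-4})$, each $Y\in\{X,X_D\}$ satisfies $\|Y\|_1\le\gamma\log^2p$ and $\max_i\sum_{j\ne i}|Y_{ij}|^q\le\kappa$.*

*(b) Both $X$ and $X_D-D$ have zero diagonal and independent centered entries above it. These entries are bounded by $C\sqrt{\log p/T}$ and have variance at most $C\gamma\log p/(p\sqrt T)$.*

*(c) For any $A\succeq0$ and any means $\mu_t$, put $P_Y=\bigotimes_{t\le T}N(\mu_t,A+I+Y)$. Then $\mathrm{TV}(EP_{X+D},EP_{X_D})\le C/p$.*

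On the negligible event that $I+Y$ is not positive definite, $P_Y$ is defined arbitrarily.

**Theorem 1.** *There is $c>0$ such that the following hold for all large $T$. The infima are over all estimators based on the returns of all sectors.*

*(a)* $\displaystyle\inf_{\widehat{SR}}\sup_{\mathcal P}\Pr\big(|\widehat{SR}/SR-1|\ge c\psi\big)\ge1/4.$

*(b)* $\displaystyle\inf_{\hat R}\sup_{\mathcal P}\Pr\big(|\hat R/R_{\min}-1|\ge cT^{-1/2}\big)\ge1/4.$

*(c) If $s^4\le p$, both statements also hold with the threshold $c\epsilon^2$.*

For (a), we move each loading by $O(\gamma/p)$ and compensate in $\Sigma$. The return covariance is unchanged and the mean moves undetectably, yet the Sharpe ratio changes by a factor of about $1+\gamma$. Sparsity cannot expose the change when $\gamma\ll\epsilon$. The other sectors cannot expose it when $\gamma\ll\sqrt{(1+p\tau^2)/T}$.

### 3.2 Upper Bounds

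**Theorem 2.** *Uniformly over $\mathcal P$, the estimators (2.3) satisfy*

$$\left|\frac{\widehat{SR}}{SR}-1\right|=O_p(\psi+\zeta^2),\qquad\left|\frac{\hat R_{\min}}{R_{\min}}-1\right|=O_p(T^{-1/2}+\zeta^2).$$

Theorems 1 and 2, together with (3.1) and $T^{-1/2}=o(\epsilon)$, give the following.

**Corollary 1.** *Let $\tau_*=\epsilon\sqrt{T/p}$.*

*(a) With a single sector, the minimax rate for the relative error of the Sharpe ratio is $\epsilon$.*

*(b) With several sectors, that rate is $o(\epsilon)$ if and only if $\tau=o(\tau_*)$.*

*(c) If $\zeta\le T^{-1/4}$, the minimax rates are as follows.*

| Relatedness | Sharpe ratio | Risk |
|---|---|---|
| $\tau\le p^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| $p^{-1/2}\le\tau\le\tau_*$ | $\tau\sqrt{p/T}$ | $T^{-1/2}$ |
| $\tau\ge\tau_*$ | $\kappa(T\log p)^{-(1-q)/2}$ | $T^{-1/2}$ |

*(d) If $s^4\le p$, both bounds in Theorem 2 are optimal up to a factor $\log^2p$.*

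Since $\tau_*\to0$, a fixed positive bound on the projection distances never improves the minimax rate. Part (c) covers, for example, bounded $\kappa$ with $0<q<1/2$.

To see the size of the gain, take $p=T$, $q=0$ and $\kappa=T^{1/5}$. The single-sector rate is $T^{-3/10}(\log T)^{-1/2}$, and doubling the target sector leaves it unchanged. A second sector with the same factors and $T$ assets improves it to $T^{-1/2}$. One with only $T^{4/5}$ assets, a vanishing share of the pooled panel, already gives $T^{-2/5}$.

### 3.3 The Source of the Gain

Shared factors alone do not produce this improvement.

**Theorem 3.** *Replace Assumption 1(b) by the requirement that the pooled error covariance matrix satisfy the bounds in Assumption 2(b). If $\sum_mp_m=O(p)$, the minimax rate for the relative error of the Sharpe ratio is $\epsilon$. This remains true if it is known that $F^{(1)}=\dots=F^{(M)}$.*

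Nor is it enough to insert better factor estimates into a thresholded plug-in formula. Consider the idealized plug-in that uses the true $B$ and $\nu$, and applies FWY's adaptive thresholding to the true errors. As in their theory, the threshold constant is fixed and sufficiently large.

**Proposition 1.** *For $K=1$, there are laws in $\mathcal P$ with identical factors in all sectors under which this plug-in has relative error at least $c\zeta$, for both $R_{\min}$ and $SR$, with probability tending to one.*

## 4 Conclusion

Under Assumptions 1–4, other sectors improve the rate for the MVP Sharpe ratio exactly when $\min_{m\ge2}(\varphi_m^2+1/p_m)=o(T\epsilon^2/p)$. They help by serving as instruments that separate factor covariance from idiosyncratic covariance.

The results concern the population quantities studied by FWY, and they make no claim about out-of-sample performance. The lower bounds extend to any larger model, while the upper bounds use Gaussianity and independence over time. When $\zeta^2\gg\psi$, we determine the Sharpe ratio rate only up to logarithms if $s^4\le p$, and we leave it open if $s^4>p$.

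## Appendix: Proofs

Throughout, $T$ is sufficiently large.

### A.1 Proof of Lemma 1

(a) First let $Q=I$, and write $G=\Gamma^{-1}$ in blocks indexed by $0$ and $1$. The Woodbury identity gives

$$\frac{1_p^\top\Omega1_p}p=G_{00}-G_{01}(G_{11}+I/p)^{-1}G_{10},\qquad 1_p^\top\Omega\mu=G_{01}(G_{11}+I/p)^{-1}\nu.\tag{A.1}$$

Deleting $I/p$ changes each expression by $O(1/p)$. Block inversion gives $1/\rho=G_{00}-G_{01}G_{11}^{-1}G_{10}$ and $\chi=-\rho G_{11}^{-1}G_{10}$, which proves the claim. A general $Q$ leaves $\rho$ unchanged and replaces $\chi$ by $Q\chi$.

(b) Let $V^\circ$ be given by (2.2) with $W$ in place of $\tilde W$. Inversion is Lipschitz on matrices with bounded inverses, so $\|V-V^\circ\|\le C\eta_1$ and $\|V^\circ-H\|\le C\eta_2$. Also $W^\top V^\circ=W^\top H=I$, which gives $H^\top\Sigma(V^\circ-H)=\Gamma W^\top(V^\circ-H)=0$. Hence

$$V^{\circ\top}\Sigma V^\circ=\Gamma+(V^\circ-H)^\top\Sigma(V^\circ-H),$$

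and all three bounds follow. ∎

### A.2 Proof of Lemma 2

Let $\ell$ be the smallest odd integer with $\ell\ge12\log p$. Put

$$h=\sqrt{\ell/(200T)},\qquad\theta=h/\ell,\qquad\bar d=C_1\gamma/p.$$

Then $\bar d=o(\theta)$ and $\theta^{q-1}\asymp\kappa/\epsilon$.

**Step 1: an interpolation formula.** The polynomial $\sin((2\ell+1)\arcsin(x/h))$ has degree $2\ell+1$. Its zeros are

$$x_j=h\sin\frac{j\pi}{2\ell+1},\qquad|j|\le\ell,$$

and they satisfy $|x_j|\ge2\theta|j|/3$. On $[-h,h]$ the polynomial is bounded in modulus by $(2\ell+1)|x|/h$. Its derivative at each zero has modulus at least $(2\ell+1)/h$. The Lagrange basis polynomials $\Lambda_j$ for these nodes therefore satisfy, uniformly in $|d|\le\bar d$,

$$|\Lambda_j(d)|\le\frac{|d|}{|d-x_j|}\le\frac{2\bar d}{|x_j|}\quad(j\ne0),\qquad\Lambda_0(d)\to1.$$

The function $J(x)=(\theta/x)\sin(\ell\arcsin(x/h))$ is a polynomial of degree $\ell-1$. It satisfies $|J(x_j)|\le\theta/|x_j|$ and $J(d)\to1$.

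Let $P$ be a polynomial of degree at most $\ell$. Interpolating the product $PJ$ gives

$$P(d)=\sum_jw_j(d)P(x_j),\qquad w_j(d)=\frac{J(x_j)\Lambda_j(d)}{J(d)}.\tag{A.2}$$

Here $w_0(d)\to1$. For $j\ne0$ we have $|w_j(d)|/w_0(d)\le\alpha_j$, where $\alpha_j=3\bar d\theta/x_j^2$.

**Step 2: the priors.** Put $\alpha=\sum_{j\ne0}\alpha_j\le C\bar d/\theta=o(1)$. Writing $w_j=w_j(-d)$, and $\delta_x$ for a point mass, define

$$\pi_*=(1-\alpha)\delta_0+\sum_{j\ne0}\alpha_j\delta_{x_j},\qquad \pi_d=\frac{1-\alpha}{w_0}\delta_0+\sum_{j\ne0}\Big(\alpha_j-\frac{(1-\alpha)w_j}{w_0}\Big)\delta_{x_j+d}.$$

The mass of $\pi_d$ at $x_j+d$ lies in $[0,2\alpha_j]$. Applying (A.2) at $-d$ to $P(\cdot+d)$ gives

$$\int P\,d\pi_d=\int P(x+d)\,\pi_*(dx)\qquad(\deg P\le\ell).\tag{A.3}$$

Since $\pi_*$ is a symmetric probability measure, $\pi_d$ is a probability measure with mean $d$.

For $i<j$, draw $X_{ij}\sim\pi_*$ and $(X_D)_{ij}\sim\pi_{D_{ij}}$, all independently. Set $X_{ii}=0$ and $(X_D)_{ii}=D_{ii}$.

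**Step 3: parts (a) and (b).** Under either law, $|x|\le2h$. For $b\in[0,1]$ we have $E|x|^b\le C\bar d\theta\sum_{j=1}^\ell(\theta j)^{b-2}$. Thus

$$E|x|^q\le C\bar d\theta^{q-1},\qquad E|x|\le C\bar d\log\ell,\qquad Ex^2\le Ch\bar d\log\ell.$$

This proves (b).

For independent $Y_j\in[0,b]$, the bound $Ee^{Y_j/b}\le e^{2EY_j/b}$ gives

$$\Pr\Big(\sum_jY_j>2\sum_jEY_j+5b\log p\Big)\le p^{-5}.$$

Hence, with probability $1-O(p^{-4})$, every off-diagonal row sum of $q$-th powers is at most

$$C\kappa\gamma/\epsilon+5(2h)^q\log p\le C\kappa\big(c+s^{-1}\log^{3/2}p\big)\le\kappa.$$

Likewise, every absolute row sum is at most $C\gamma\log\ell+10h\log p\le\gamma\log^2p$. This proves (a).

**Step 4: part (c).** Change $X+D$ into $X_D$ one symmetric pair of entries at a time. At the step for $(i,j)$, condition on all other entries, and let $Y$ be the current matrix with that pair set to zero. By (a), except with probability $O(p^{-4})$,

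$$\|Y\|\le\|X\|_1+\|D\|_1+\|X_D\|_1\le1/2.$$

Suppose $\|Y\|\le1/2$, so that $\Sigma_0=A+I+Y\succeq I/2$. Let $O$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $\mathcal L_x$ be the likelihood ratio of $P_{Y+xO}$ to $P_Y$.

In general, let $\mathcal L$ and $\mathcal L'$ be the likelihood ratios for two small perturbations $E$ and $E'$ of a covariance $\Sigma_0$, with the means unchanged. Gaussian integration under $\Sigma_0$ gives

$$\mathbb E_0\,\mathcal L\mathcal L'=\det\big(I-\Sigma_0^{-1}E\,\Sigma_0^{-1}E'\big)^{-T/2}.\tag{A.4}$$

The matrix $\Sigma_0^{-1/2}O\Sigma_0^{-1/2}$ is symmetric, has rank two, and has norm at most two. Therefore $\mathbb E_0\mathcal L_x\mathcal L_y=\sum_r\beta_r(xy)^r$, where $\beta_r\ge0$ and $\sum_r\beta_rz^r\le(1-4z)^{-T}$ for $0\le z<1/4$.

The two laws for the current entry are supported on $[-2h,2h]$. By (A.3), their moments $m_r$ and $m_r'$ agree for $r\le\ell$. By Cauchy–Schwarz, the two mixtures satisfy

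$$4\,\mathrm{TV}^2\le\sum_{r>\ell}\beta_r(m_r-m_r')^2\le4e^{-\ell}\sum_r\beta_r(4eh^2)^r\le4e^{-\ell+32eh^2T}\le4e^{-\ell/2}.$$

Each step thus costs at most $p^{-3}+O(p^{-4})$ in total variation. There are fewer than $N^2$ steps. ∎

### A.3 Proof of Theorem 1

We use the standard two-prior argument. Suppose two priors give mass $1-o(1)$ to $\mathcal P$, and their mixtures are within $1/4$ in total variation. Suppose a functional equals $b_0+o_p(b)$ under one and $b_0\pm b+o_p(b)$ under the other, where $b_0\asymp1$ and $b\to0$. Choosing the value nearer to an estimator gives a test whose error probabilities sum to at least $3/4$. So, at some law in $\mathcal P$, the relative error exceeds $cb$ with probability at least $1/4$.

**The base model.** Choose unit vectors $u_1,\dots,u_K\perp a$ with disjoint supports and entries $O(p^{-1/2})$. For example, use balanced signs on blocks of size $2\lfloor p/(2K)\rfloor$. Put

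$$u=\frac{a+u_1}{\sqrt2},\qquad v=\frac{a-u_1}{\sqrt2},\qquad B_0=\sqrt p\,[u,u_2,\dots,u_K],\qquad\nu=(1,0,\dots,0)^\top.$$

For $m\ge2$, construct $B^{(m)}$ in the same way in dimension $p_m$, and take $\Sigma^{(m)}=I$. With independent standard normal vectors $N_t^{(m)}$, let

$$F_t^{(m)}=\nu+\sqrt{1-\varphi_m^2/4}\,(F_t-\nu)+\tfrac12\varphi_mN_t^{(m)}.$$

Assumption 3 holds with $b'=b$.

The law of the other sectors does not depend on $(B,\Sigma)$. Given their returns, the $F_t$ are independent $N(\bar F_t,\sigma^2I_K)$, where $E\|\bar F_t\|^2\le K+1$ and

$$\sigma^{-2}=1+\sum_{m\ge2}\frac{1-\varphi_m^2/4}{\varphi_m^2/4+1/p_m}\le\frac{4M}{\tau^2}.\tag{A.5}$$

Let $W_0=[a,B_0/\sqrt p]$. Then $W_0(W_0^\top W_0)^{-1}=[\sqrt2v,\,u-v,\,u_2,\dots,u_K]$. Apply Lemma 1 with $Q=I$, $\tilde W=W_0$ and $\tilde\Sigma=I$. If $\|B-B_0\|\le p^{-1/2}$ and $\Sigma=I+Y$ with $\|Y\|$ small, we obtain

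$$\begin{aligned}pR_{\min}&=2+2v^\top Yv+O(\|Y\|^2+1/p),\\ \sqrt p\,SR&=1+\tfrac12v^\top Yv-u^\top Yv+O(\|Y\|^2+1/p).\end{aligned}\tag{A.6}$$

By (A.6) and Lemma 2(a), the priors below give mass $1-o(1)$ to $\mathcal P$.

**Part (a).** Take $\gamma=c\psi$ and define

$$B_1=B_0+\gamma p^{-1/2}v\nu^\top,\qquad D=B_0B_0^\top-B_1B_1^\top=-\gamma(uv^\top+vu^\top)-\gamma^2vv^\top/p.$$

The entries of $D$ are $O(\gamma/p)$. The two priors on $(B,\Sigma)$ are $(B_0,I+X)$ and $(B_1,I+X_D)$.

By Lemma 2(b), fixed bilinear forms of $X$ and $X_D-D$ in unit vectors are $o_p(\gamma)$. Also $\gamma^2\log^4p+1/p=o(\gamma)$. So (A.6) gives $\sqrt p\,SR=1+o_p(\gamma)$ under the first prior and $1+\gamma+o_p(\gamma)$ under the second.

Compare both with the intermediate mixture $(B_1,I+X+D)$. Conditionally on the other sectors, Lemma 2(c) applies with $A=\sigma^2B_1B_1^\top$ and $\mu_t=B_1\bar F_t$. It puts the intermediate mixture within $O(1/p)$ of the second.

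For the remaining comparison, condition also on $X$, with $\|X\|\le1/2$. Put $\Sigma_0=\sigma^2B_0B_0^\top+I+X$. The two conditional laws of $r_t$ are

$$N(B_0\bar F_t,\Sigma_0)\qquad\text{and}\qquad N\big(B_1\bar F_t,\Sigma_0+(1-\sigma^2)D\big).$$

Since $\Sigma_0\succeq I/2+p\sigma^2uu^\top$, we have $u^\top\Sigma_0^{-1}u\le2/(1+p\sigma^2)$ and $\|\Sigma_0^{-1}\|\le2$. By (A.5), the expected Kullback–Leibler divergence over all dates is at most

$$CT\Big(\|\Sigma_0^{-1/2}D\Sigma_0^{-1/2}\|_F^2+\frac{\gamma^2}p\Big)\le\frac{CT\gamma^2}{1+p\tau^2}\le Cc^2.$$

For small $c$, Pinsker's inequality completes the proof of (a).

**Part (b).** Repeat the argument with $B_1=B_0$, $D=\gamma vv^\top$ and $\gamma=cT^{-1/2}$. The conditional covariances now differ by $D$, so the divergence is at most $CT\gamma^2$. By (A.6), the values of $pR_{\min}$ differ by $2\gamma+o_p(\gamma)$.

**Part (c).** By (a) and (b), we may assume $\epsilon^2\ge T^{-1/2}$. Take $\gamma=c\epsilon$. The condition $s^4\le p$ gives $T\gamma^2=o(\sqrt p)$, and hence $p\ge T$.

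Let $z$ be uniform on $\{\pm p^{-1/2}\}^p$, and put $D_z=\gamma(vz^\top+zv^\top)$. Use the priors $(B_0,I+X)$ and $(B_0,I+X_{D_z})$. We reveal the factors, which can only increase total variation. By Lemma 2(c), it suffices to compare $I+X$ with the mixture over $z$ of $I+X+D_z$, conditionally on $X$ with $\|X\|\le1/2$.

Put $P=(I+X)^{-1}$, and let $z'$ be an independent copy of $z$. The matrix $PD_zPD_{z'}$ has at most two nonzero eigenvalues. Their product is $\gamma^4\det([v,z]^\top P[v,z'])^2\ge0$, and their sum is

$$\varrho=2\gamma^2\big(v^\top Pv\cdot z^\top Pz'+z^\top Pv\cdot v^\top Pz'\big).$$

By (A.4), one plus the chi-square divergence is at most $E(1-|\varrho|)^{-T/2}\le Ee^{T|\varrho|}$. Given $z'$, the variable $T\varrho$ is a Rademacher sum with variance $O(T^2\gamma^4/p)=o(1)$. The divergence therefore tends to zero.

It remains to separate the functionals. We use the matrix Bernstein inequality (Tropp, 2012). Consider independent centered symmetric $p\times p$ matrices $A_i$ with $\|A_i\|\le b$ and $\|\sum_iEA_i^2\|\le w$. Their sum has norm $O_p(\sqrt{w\log p}+b\log p)$. With Lemma 2(b) and $\gamma\ge cT^{-1/4}$, this gives

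$$\|X\|+\|X_{D_z}-D_z\|=o_p(\gamma).$$

For $Y=X$ and for $Y=X_{D_z}$, we have $W_0^\top YW_0=O_p(\gamma/\sqrt p)=o_p(\gamma^2)$. For $Y=X_{D_z}$, also

$$W_0^\top Y^2W_0=\gamma^2W_0^\top vv^\top W_0+o_p(\gamma^2).$$

Expand $(I+Y)^{-1}=I-Y+Y^2+O(\|Y\|^3)$. Up to $o_p(\gamma^2)$, the matrix $\Gamma$ takes its value at $\Sigma=I$ under the first prior, and its value at $\Sigma=I-\gamma^2vv^\top$ under the second. By Lemma 1(a) and (A.6), the separations are $2\gamma^2$ for $pR_{\min}$ and $\gamma^2/2$ for $\sqrt p\,SR$. ∎

### A.4 Proof of Theorem 2

We repeatedly use the following second-moment bound for jointly Gaussian vectors $x$ and $y$:

$$E\|S_{xy}-\operatorname{Cov}(x,y)\|_F^2\le C\operatorname{tr}\operatorname{Cov}(x)\operatorname{tr}\operatorname{Cov}(y)/T.\tag{A.7}$$

**Step 1: the first block.** Let $\check S$ be the sample covariance matrix of the target sector, with $K$-th largest eigenvalue $\check\lambda_K$. By (A.7), $\|\check S/p-UU^\top\|=o_p(1)$.

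Put $Q=Z^\top U$. With probability tending to one, $\check\lambda_K\ge cp$ and

$$QQ^\top=Z^\top UU^\top Z\succeq cI.$$

The same argument applies to $Q_m=Z_m^\top B^{(m)}/\sqrt{p_m}$.

The $i$-th row of $Z$ has squared norm at most $\check S_{ii}/\check\lambda_K$. Since $\log p=o(T)$, all these squared norms are at most $C/p$ with probability tending to one. Condition on a first block with these properties, and use this $Q$ in (2.1).

**Step 2: the residual law.** Put $\Pi=I-LZ^\top$. Then

$$r_t=Lf_t+\Pi e_t,\qquad \operatorname{Cov}(f_t)=pQQ^\top+Z^\top\Sigma Z=:\Sigma_f.$$

The population slope of $r_t$ on $f_t$ is $L+\Pi\Sigma Z\Sigma_f^{-1}$, which is within $O(1/p)$ of $L$ in norm. The conditional covariance of $r_t$ given $f_t$ is

$$\Sigma_Z=\Pi\Sigma\Pi^\top-\Pi\Sigma Z\Sigma_f^{-1}Z^\top\Sigma\Pi^\top.\tag{A.8}$$

The rows of $L$, $\Sigma Z$ and $\Pi\Sigma Z$ have norm $O(p^{-1/2})$. Hence $\Delta=\Sigma_Z-\Sigma$ satisfies

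$$\max|\Delta_{ij}|\le C/p,\qquad\|\Sigma_Z\|_1\le C.$$

Given the $f_t$, the regression is an exact Gaussian linear model. So $\hat e_1,\dots,\hat e_n$ are i.i.d. $N(0,\Sigma_Z)$, and $\tilde S$ has the same law as $S$.

**Step 3: the second block.** Given the $f_t$, the mean squared Frobenius error of the estimated slope is

$$\operatorname{tr}(\Sigma_Z)\operatorname{tr}\Big[\Big(\sum_t(f_t-\bar f)(f_t-\bar f)^\top\Big)^{-1}\Big]=O_p(1/T),$$

where the sum and mean are over Block 2. Thus $\|\tilde L-L\|=O_p(T^{-1/2})$.

Bernstein's inequality and $1/p=o(\vartheta)$ give $\max|\tilde S_{ij}-\sigma_{ij}|\le\vartheta/2$ with probability tending to one. On this event,

$$|\sigma_{ij}|\le3\vartheta/2\ \text{ on }\mathcal J,\qquad|\sigma_{ij}|\ge\vartheta/2\ \text{ off }\mathcal J.\tag{A.9}$$

It follows that $|\tilde\Sigma_{ij}-\sigma_{ij}|\le\frac32\min(|\sigma_{ij}|,\vartheta)$. Summing rows gives $\|\tilde\Sigma-\Sigma\|\le C\zeta$.

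By Lemma 1(b), on an event of probability arbitrarily close to one,

$$\|V\|\le C,\qquad W^\top V=I+O(T^{-1/2}),\qquad V^\top\Sigma V=\Gamma+O(T^{-1/2}+\zeta^2).\tag{A.10}$$

Condition on a second block satisfying (A.9) and (A.10).

We have $\Pi^\top v_0=v_0-ZL^\top v_0=v_0+O(T^{-1/2})$. So (A.7), (A.8) and (A.10) give

$$\hat\rho=\rho+O_p(T^{-1/2}+\zeta^2).$$

With Lemma 1(a), this proves the claim for the risk.

Also, $\sqrt p\,S_{ff}^{-1}\bar f=Q^{-\top}\nu+O_p(T^{-1/2})$. By Lemma 1(a), (A.10) and Assumption 2(c), it remains to prove

$$\hat\chi_{\hat m}-V_1^\top\Sigma v_0=O_p(\psi).\tag{A.11}$$

**Step 4: the single-sector statistic.** For $(i,j)\in\mathcal J$, independence gives $E\hat\Delta_{ij}=\Psi(\sigma_{ij}+\Delta_{ij})$, where

$$\Psi(x)=\sum_{l=1}^k\frac{c_l}{l\omega}\operatorname{Im}\Big(1+\frac{\mathrm i\,l\omega x}n\Big)^n.$$

The binomial expansion and the choice of the $c_l$ give $|\Psi(x)-x|\le C|x|(\omega|x|)^{2k}$ for $\omega|x|\le1$.

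For $|x|\le2\vartheta$, we have $|1+\mathrm i\,l\omega x/n|^n\le\exp(2k^2\omega^2\vartheta^2/n)\le2$. On this interval, therefore, $|\Psi|\le C/\omega$ and $|\Psi'|\le C$. Comparing $\Psi(\sigma_{ij}+\Delta_{ij})$ with $\Psi(\Delta_{ij})$ yields

$$|E\hat\Delta_{ij}-\Delta_{ij}|\le C\min(|\sigma_{ij}|,1/\omega)+Cp^{-1}(\omega/p)^{2k}.$$

This bound also holds off $\mathcal J$, where $\hat\Delta_{ij}=0$ and $|\Delta_{ij}|\le1/\omega\le|\sigma_{ij}|$. Since $\omega/p\le T^{-\delta/2}$ and $\log T\asymp\log p$, summing rows gives

$$\|E\hat\Delta-\Delta\|\le C(\kappa\omega^{q-1}+T^{-1})\le C\epsilon.$$

For the variance, fix $w\le k\omega$. Put $\Phi_{ij}=\prod_t(1+\mathrm i\,w\hat e_{it}\hat e_{jt}/n)$, and write $\varsigma_{ij}$ for the entries of $\Sigma_Z$. The Gaussian fourth-moment formula gives

$$E\Phi_{ij}\overline{\Phi_{i'j'}}-E\Phi_{ij}\,E\overline{\Phi_{i'j'}}=\Big(b+\frac{w^2}{n^2}(\varsigma_{ii'}\varsigma_{jj'}+\varsigma_{ij'}\varsigma_{ji'})\Big)^n-b^n,$$

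where $b=(1+\mathrm i\,w\varsigma_{ij}/n)(1-\mathrm i\,w\varsigma_{i'j'}/n)$. Since $|b|\le1+Cw^2/n^2$, this covariance has modulus at most

$$\frac{w^2}n\,e^{Cw^2/n}\big(|\varsigma_{ii'}\varsigma_{jj'}|+|\varsigma_{ij'}\varsigma_{ji'}|\big),$$

with $C$ depending only on $C_0$. Summing over the four indices shows that, for fixed unit vectors $x$ and $y$,

$$\operatorname{Var}(x^\top\hat\Delta y)\le Cn^{-1}e^{Ck^2\omega^2/n}\|\Sigma_Z\|_1^2\le CT^{\delta-1}=o(\epsilon^2),$$

provided $c_\omega$ is small enough. Finally, $V_1^\top(S-\Sigma_Z)v_0=O_p(T^{-1/2})$. We conclude that

$$\hat\chi_1-V_1^\top\Sigma v_0=O_p(\epsilon).\tag{A.12}$$

**Step 5: the instrumental statistic.** Fix $m\ge2$. Write $y_t=z_t+d_t$, where $z_t=E(y_t\mid g_t)$, and put $\xi_m=\operatorname{tr}\operatorname{Cov}(d_t)$.

Let $A_mF_t^{(m)}$ be the $L^2$ projection of $F_t$ on the span of the coordinates of $F_t^{(m)}$. Since $EF_t^{(m)}F_t^{(m)\top}\succeq I$, we have $\|A_m\|\le C$. Also $g_t=Q_mF_t^{(m)}+Z_m^\top e_t^{(m)}/\sqrt{p_m}$. Assumption 3 therefore gives

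$$E\|F_t-A_mQ_m^{-1}g_t\|^2\le C(\varphi_m^2+1/p_m).$$

As $y_t=\sqrt p\,V_1^\top UF_t+V_1^\top e_t$, it follows that

$$\xi_m\le C\big(1+p\min\{1,\varphi_m^2+1/p_m\}\big).\tag{A.13}$$

Suppose that $\xi_m\le2T\epsilon^2$, which is $o(p)$. By (A.10), the eigenvalues of $\operatorname{Cov}(y_t)$ are of order $p$. The same then holds for $\operatorname{Cov}(z_t)$. Thus $z_t$ is an invertible affine function of $g_t$, and $\|S_{zy}^{-1}\|=O_p(1/p)$.

Put $\beta=(L^\top V_1)^{-1}L^\top v_0=O(T^{-1/2})$. The portfolio $v_0-V_1\beta$ has no factor exposure, so

$$\eta_t:=x_t-\beta^\top y_t=(v_0-V_1\beta)^\top e_t.$$

By Assumption 1, $\eta_t$ is independent of $g_t$. The statistic $\hat\chi_m$ is unchanged when $x_t$ is replaced by $\eta_t$ and $g_t$ by $z_t$. Substituting $y=z+d$ gives the exact identity

$$\hat\chi_m=S_{d\eta}-S_{dy}S_{zy}^{-1}S_{z\eta}.$$

By Cauchy–Schwarz and (A.7), the last term is

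$$O_p(\sqrt{p\xi_m})\cdot O_p(1/p)\cdot O_p(\sqrt{p/T})=O_p(\sqrt{\xi_m/T}).$$

The first term is $\operatorname{Cov}(d_t,\eta_t)+O_p(\sqrt{\xi_m/T})$. Here $\operatorname{Cov}(d_t,\eta_t)=\operatorname{Cov}(y_t,\eta_t)=V_1^\top\Sigma(v_0-V_1\beta)$. Hence

$$\hat\chi_m-V_1^\top\Sigma v_0=O_p\big(\sqrt{(1+\xi_m)/T}\big)\qquad\text{whenever }\xi_m\le2T\epsilon^2.\tag{A.14}$$

**Step 6: selection.** If $M=1$, then $\psi=\epsilon$ and (A.12) suffices. Otherwise, the residual covariance matrices are Wishart of fixed dimension. So $\xi_m/2\le\hat\xi_m\le2\xi_m$ for all $m\ge2$, with probability tending to one.

If $\hat m\ge2$, then (A.13) gives

$$\xi_{\hat m}\le\min\{2T\epsilon^2,\ 4\min_m\xi_m\}\le CT\psi^2,$$

and (A.14) applies. If $\hat m=1$, then $T\epsilon^2<2\min_m\xi_m\le C(1+p\tau^2)$. In that case $\epsilon\le C\psi$, and (A.12) applies. Since $M$ is fixed, these bounds hold simultaneously, which proves (A.11). ∎

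### A.5 Proof of Theorem 3

For the upper bound, take $\hat m=1$. Steps 1–4 above use only the law of the target sector, and $\zeta^2=o(\epsilon)$.

For the lower bound, use the base model of Section A.3 with all $\varphi_m=0$, and take $\gamma=c\epsilon$. Let $\mathbf B_0$ and $\mathbf B_1$ be the pooled loading matrices whose target blocks are $B_0$ and $B_1$. The matrix $\mathbf D=\mathbf B_0\mathbf B_0^\top-\mathbf B_1\mathbf B_1^\top$ has entries $O(\gamma/p)$. Apply Lemma 2 with $N=\sum_mp_m$, and use the pooled priors $(\mathbf B_0,I+X)$ and $(\mathbf B_1,I+X_{\mathbf D})$.

By Lemma 2(c), the second mixture is within $O(1/p)$ of the mixture $(\mathbf B_1,I+X+\mathbf D)$. Given $X$, the latter has exactly the same pooled return covariance as the first. The means differ by a vector of norm $\gamma/\sqrt p$. When $\|X\|\le1/2$, the divergence is therefore at most $T\gamma^2/p=o(1)$.

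The target block of $\mathbf D$ is $D$. The values of $\sqrt p\,SR$ thus differ by $\gamma+o_p(\gamma)$, as before. ∎

### A.6 Proof of Proposition 1

Put $\vartheta_0=\sqrt{\log p/T}$ and $j=\lfloor\kappa\vartheta_0^{-q}\rfloor$. Then $j\to\infty$, $j\le\sqrt p$ and $j\vartheta_0\asymp\zeta$.

Form $\lfloor p/(2j)\rfloor$ disjoint blocks of $j$ assets. They cover a fraction $w\to1/2$ of the sector. Give these assets loading $1$ and the others loading $2$, and take $\nu=1$. Let $\Sigma$ have unit diagonal, off-diagonal entries $\vartheta_0$ within blocks, and zeros elsewhere. Give the other sectors the same factor, unit loadings and identity error covariance.

Put $z=1+(j-1)\vartheta_0$. Direct inversion of the $2\times2$ matrix in (2.1), with $Q=1$, gives

$$\rho=\frac1{1-w}+\frac{4z}w,\qquad-\chi=\frac1{1-w}+\frac{2z}w.$$

The law belongs to $\mathcal P$. At $(w,z)=(1/2,1)$, the logarithmic derivatives in $z$ of $\rho$ and $-\chi/\sqrt\rho$ are $4/5$ and $4/15$.

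With probability tending to one, all off-diagonal sample covariances of the errors are at most $C\vartheta_0$ in modulus. The sample variances of the products $e_{it}e_{i't}$, which scale FWY's thresholds, are uniformly bounded below. A sufficiently large threshold constant therefore removes every off-diagonal entry.

The thresholded matrix is then $I+O_p(\vartheta_0)$ in spectral norm. So the plug-in returns the values for $z=1$, up to relative error $O_p(\vartheta_0)=o_p(\zeta)$. Since $z-1\asymp\zeta$, both claims follow from Lemma 1(a). ∎

## References

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* 36.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Caner, M., Medeiros, M. and Vasconcelos, G. (2023). Sharpe ratio analysis in high dimensions: Residual-based nodewise regression in factor models. *Journal of Econometrics* 235.

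Ding, Y., Li, Y. and Zheng, X. (2021). High dimensional minimum variance portfolio estimation under statistical factor models. *Journal of Econometrics* 222.

Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Annals of Statistics* 51.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society, Series B* 75.

Fan, J., Weng, H. and Zhou, Y. (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

Fan, Q., Wu, R. and Yang, Y. (2025). Adaptive multi-task learning for multi-sector portfolio optimization. arXiv:2507.16433.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* 46.

Hong, S., Li, W. and Pan, G. (2026). High-dimensional precision matrix quadratic forms: Estimation framework for $p>n$. arXiv:2601.03815.

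Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *Journal of the American Statistical Association* 102.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Li, Q., Cheng, G., Fan, J. and Wang, Y. (2018). Embracing the blessing of dimensionality in factor models. *Journal of the American Statistical Association* 113.

Liu, D. and Weng, H. (2026). Robust multi-task learning for principal component analysis. arXiv:2609.20733.

Madansky, A. (1964). Instrumental variables in factor analysis. *Psychometrika* 29.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
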